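# A Short Proof of the Private Minimum Spanning Tree Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAMST algorithm of Pinot, Yger, Gouy-Pailler and Atif releases a spanning tree of a graph with private edge weights. It is $\epsilon$-differentially private, has additive error $O(|V|^2\log|V|/\epsilon)$, and takes time $O(|V|^2)$. We prove this theorem, for the same algorithm and with better constants, from one formula for the probability of a complete execution. The proof imports no result on differential privacy, and a single inequality yields both the high-probability and the expected error. We also show that, if the algorithm may be changed, a still shorter argument gives the original guarantees.

**Keywords:** Differential Privacy · Minimum Spanning Tree · Exponential Mechanism

## 1 Introduction

In many learning tasks the data form a network whose links are known to everyone, while the traffic on those links reflects the behavior of individuals. Differential privacy [2] limits what an analysis can reveal about any one of them. Sealfon [11] adapted it to public graphs with private weights, and studied the release of a light spanning tree.

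Pinot *et al.* [9] (see also [8]) allow one individual to affect every weight. Their algorithm, PAMST, replaces each greedy choice of Prim's algorithm with a call to the Exponential mechanism [6]. They bound the privacy loss, the tail of the error and the mean of the error for each call, and then combine the calls separately for each of the three quantities.

Hladík and Tětek [5] proved that the resulting error has the optimal worst-case order. They also attain it with one Exponential mechanism over all spanning trees, using a sampler that runs in matrix multiplication time. Pagh *et al.* [7], working with approximate privacy, perturb the weights once and run a non-private algorithm. They prove privacy by identifying the output distribution with that of a private Kruskal algorithm.

**Contributions:** We prove the full PAMST theorem by treating an entire execution as a single random outcome. An execution with error $\Delta$ has probability at most $e^{-\beta\Delta}$, where $\beta$ is the parameter of the algorithm, and there are at most $((|V|-1)!)^2$ executions from a given root. These two facts give both accuracy bounds (Section 4.1). Section 4.2 is independent of that proof, and treats the version of the theorem in which any algorithm is allowed.

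## 2 Background on differential privacy

Fix a public, simple, connected graph $\mathcal G=(V,E)$. Weight functions $w,w':E\to\mathbb R$ are *neighbors* if $|w(r)-w'(r)|\le1$ for every edge $r$.

**Definition 1 ([2,9]).** *A randomized algorithm $\mathcal A$ returning a spanning tree of $\mathcal G$ is $\epsilon$-differentially private if, for all neighbors $w,w'$ and every tree $\mathcal T$,*
$$\mathbb P[\mathcal A(w)=\mathcal T]\le e^{\epsilon}\,\mathbb P[\mathcal A(w')=\mathcal T].$$

Summing gives the same inequality for any set of trees. In running times, real arithmetic, comparisons, $\exp$, $\ln$ and uniform draws from $[0,1]$ have unit cost.

## 3 Differential privacy on graphs: the PAMST theorem

### 3.1 Notations

Put $n=|V|-1\ge1$. For $F\subseteq E$, write $w(F)=\sum_{r\in F}w(r)$, and let $\mathcal T^*$ be a minimum spanning tree (MST) for $w$. The *cut* of $S\subset V$ is the set of edges with exactly one endpoint in $S$.

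### 3.2 The algorithm and its guarantees

> **Algorithm 1** (parameter $\beta>0$)
>
> Choose a root $v_0$ independently of $w$, and set $S_1=\{v_0\}$.
>
> For $i=1,\dots,n$, let $\mathcal R_i$ be the cut of $S_i$. Draw $r_i\in\mathcal R_i$ with probability proportional to $e^{-\beta w(r_i)}$, and add its outer endpoint to $S_i$ to form $S_{i+1}$.
>
> Return $\mathcal T=\{r_1,\dots,r_n\}$.

PAMST is the case $\beta=\epsilon/(4n)$. Indeed, [9] uses the utility $u(r)=\min_{\mathcal R_i}w-w(r)$ with sensitivity $2$ and budget $\epsilon/n$, so it draws $r$ proportionally to $\exp(\epsilon u(r)/(4n))$. The minimum cancels on normalizing.

As in [9], associate with an execution the quantities
$$m_i=\min_{r\in\mathcal R_i}w(r),\qquad w^*=\sum_{i=1}^n m_i,\qquad \Delta=w(\mathcal T)-w^*.$$
The following statement gathers Theorems 6, 7 and 8 of [9] and the running time given there.

**Theorem 1 ([9]).** *Let $\epsilon>0$ and $\gamma\in(0,1)$. PAMST is $\epsilon$-differentially private, can be run in time $O(|V|^2)$, and satisfies $w(\mathcal T)-w(\mathcal T^*)\le\Delta$. Moreover,*
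$$\mathbb P\left[\Delta\le\frac{4n}{\epsilon}\Big(n\ln\frac n\gamma+2\ln n!\Big)\right]\ge1-\gamma,
\qquad
\mathbb E[\Delta]\le\frac{8n^2\ln n}{\epsilon}.\tag{1}$$

## 4 Private Minimum Spanning Tree

### 4.1 Privacy and accuracy from one formula

We fix the root, since bounds valid for every root remain valid after averaging over it. A *run* is a sequence $\sigma=(r_1,\dots,r_n)$ that Algorithm 1 can produce. Neither the set of runs nor the cuts along a given run depend on $w$. Multiplying the probabilities of the successive choices gives
$$\mathbb P_w(\sigma)=\frac{e^{-\beta w(\mathcal T)}}{Z_1\cdots Z_n},
\qquad Z_i=\sum_{r\in\mathcal R_i}e^{-\beta w(r)}.\tag{2}$$

**Theorem 2.** *Algorithm 1 is $2n\beta$-differentially private.*

*Proof.* Replacing $w$ by a neighbor multiplies the numerator and the denominator of (2) by factors in $[e^{-n\beta},e^{n\beta}]$. Hence $\mathbb P_w(\sigma)\le e^{2n\beta}\,\mathbb P_{w'}(\sigma)$. Sum over the runs that produce a given tree. ∎

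Accuracy requires one fact about trees. It is stated as Lemma 2 in [9], and we prove it by counting.

**Lemma 1.** *Every run satisfies $w^*\le w(\mathcal T^*)$.*

*Proof.* Let $t_k$ be the $k$-th largest of $m_1,\dots,m_n$, and choose $k$ indices $i$ with $m_i\ge t_k$. The corresponding nested sets $S_i$ divide $V$ into $k+1$ nonempty layers. Being connected, $\mathcal T^*$ has at least $k$ edges joining different layers. Each lies in one of the chosen cuts, so it weighs at least $t_k$. Thus the $k$-th heaviest edge of $\mathcal T^*$ weighs at least $t_k$. Sum over $k=1,\dots,n$. ∎

**Theorem 3.** *Algorithm 1 satisfies $\mathbb E[e^{\beta\Delta}]\le(n!)^2$. Consequently, for every $\gamma\in(0,1)$,*
$$\mathbb P\left[\Delta\le\frac{\ln(1/\gamma)+2\ln n!}{\beta}\right]\ge1-\gamma,
\qquad
\mathbb E[\Delta]\le\frac{2\ln n!}{\beta}.\tag{3}$$

*Proof.* Since $Z_i\ge e^{-\beta m_i}$, formula (2) gives $\mathbb P_w(\sigma)\le e^{-\beta\Delta(\sigma)}$. Step $i$ offers at most $i(n+1-i)$ edges, so
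$$\mathbb E[e^{\beta\Delta}]=\sum_\sigma\mathbb P_w(\sigma)\,e^{\beta\Delta(\sigma)}\le\sum_\sigma1\le\prod_{i=1}^n i(n+1-i)=(n!)^2.$$
Markov's inequality gives the first bound in (3), and Jensen's inequality gives the second. ∎

*Proof of Theorem 1.* Take $\beta=\epsilon/(4n)$. Theorem 2 gives privacy, even with $\epsilon/2$. Lemma 1 gives $w(\mathcal T)-w(\mathcal T^*)\le\Delta$. The bounds (3) imply (1), because $\ln(1/\gamma)\le n\ln(n/\gamma)$ and $\ln n!\le n\ln n$.

For the running time, maintain for every $v\notin S_i$ the sum
$$a(v)=\sum_{s\in S_i:\ sv\in E}e^{-\beta w(sv)}.$$
Draw $v$ proportionally to $a(v)$, and then an adjacent $s\in S_i$ proportionally to $e^{-\beta w(sv)}$. The edge $sv$ has the required distribution. Adding $v$ to $S_i$ adds at most one term to each remaining sum. Each of the $n$ steps therefore costs $O(|V|)$. ∎

### 4.2 A non-iterative variant

If one asks only for *some* algorithm with the privacy, error and running time of Theorem 1, even Lemma 1 can be dropped.

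> **Algorithm 2**
>
> Draw independent exponential variables $\xi(r)$, $r\in E$, of rate $\lambda=\epsilon/(2n)$. Return the edge set $\mathcal T$ of an MST for the weights $w-\xi$.

This tree is almost surely unique, and the ordinary Prim algorithm finds it in time $O(|V|^2)$.

**Theorem 4.** *Algorithm 2 is $\epsilon$-differentially private. Its error $w(\mathcal T)-w(\mathcal T^*)$ is at most $\frac{2n^2}{\epsilon}\ln\frac{|E|}{\gamma}$ with probability at least $1-\gamma$, and at most $\frac{2n^2}{\epsilon}(1+\ln|E|)$ in expectation.*

*Proof.* Let $w,w'$ be neighbors and $x\in[0,\infty)^E$. If a tree $T$ is minimum for $w-x$, then it is minimum for $w'-(x+2\cdot\mathbf 1_T)$. Indeed, take any spanning tree $T'$ and put $d=|T\setminus T'|=|T'\setminus T|$. Changing $w$ to $w'$ raises the weight of $T$ relative to $T'$ by at most $2d$, and shifting $x$ lowers it by exactly $2d$. For fixed $T$, the shift is a translation that multiplies the noise density by $e^{-2n\lambda}=e^{-\epsilon}$. Hence $\mathbb P_{w'}[\mathcal T=T]\ge e^{-\epsilon}\,\mathbb P_w[\mathcal T=T]$.

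For accuracy, the minimality of $\mathcal T$ and $\xi\ge0$ give
$$w(\mathcal T)-w(\mathcal T^*)\le\xi(\mathcal T)-\xi(\mathcal T^*)\le n\max_r\xi(r).$$
Also, $\mathbb P[\max_r\xi(r)>t]\le\min(1,|E|e^{-\lambda t})$. Take $t=\lambda^{-1}\ln(|E|/\gamma)$ for the first bound, and integrate over $t\ge0$ for the second. ∎

Since $|E|\le n^2$, these bounds are at most those in (1) when $n\ge2$. When $n=1$ the error is zero.

### 4.3 Comparison with earlier proofs

Table 1 lists what each analysis needs beyond elementary probability and graph theory.

**Table 1.** Ingredients of the analyses.

| Analysis | Covers PAMST | Ingredients |
|---|---|---|
| Pinot *et al.* [9] | yes | Privacy, tail and expectation theorems for the Exponential mechanism; adaptive composition; a lemma combining the tails; $w^*\le w(\mathcal T^*)$ |
| Section 4.1 | yes | Formula (2); $w^*\le w(\mathcal T^*)$ |
| Hladík and Tětek [5] | no | Privacy and utility of the Exponential mechanism; a spanning tree sampler running in matrix multiplication time |
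| Pagh *et al.* [7] | no | Equivalence in distribution with private Kruskal; privacy of the Exponential mechanism; composition |
| Section 4.2 | no | One translation of the noise |

The main saving in Section 4.1 is that no individual step has to succeed. There is no failure probability to divide among the steps, and no separate argument for the expectation. This is also why the term $n\ln(n/\gamma)$ in (1) falls to $\ln(1/\gamma)$.

Several ideas are borrowed. The benchmark $w^*$ and the product $(n!)^2$ come from [9]. Gupta *et al.* [4] use the probability of a whole sequence of greedy choices to prove privacy. Bounding each outcome's probability and then counting outcomes is the utility argument of McSherry and Talwar [6]. Our observation is that it applies to entire runs of PAMST, although the denominator of (2) varies with the run. The rank-by-rank comparison in Lemma 1 is a classical device for greedy algorithms [3].

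In Section 4.2, the plan of perturbing once and publishing only the tree is that of [7]. Translating the noise is the standard proof for Report Noisy Max, whose exponential-noise form is discussed in [1]. Qiao *et al.* [10] give the corresponding pure-privacy result for top-$k$ selection, and describe it as probably folklore. We apply that argument to spanning trees. The approximate-privacy results of [7] and the topology-dependent bounds of [5] go beyond Theorem 1, and we do not reprove them.

## 5 Conclusion

The privacy and accuracy of PAMST both follow from the probability of one run. Comparing that probability at neighboring inputs gives privacy. Keeping only the largest term of each normalizing sum and counting the runs gives both error bounds. Together with a count of tree edges across nested cuts, this proves the theorem of Pinot *et al.* with half the privacy loss and a sharper tail.
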